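# Branching Errors in Clause Learning: Their Exponential Cost and How to Correct Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Clause learning with restarts is as strong as resolution when its branching decisions are chosen perfectly. This paper determines how much of that strength survives when a fraction $\varepsilon$ of the decisions go wrong. We study solvers that learn asserting clauses and undo decisions only by backjumping or by a full restart, and we let a computationally unbounded guide advise them.

Suppose each decision is moved to a random variable with probability $\varepsilon\le 1/2$. We show that the worst case overhead of simulating resolution proofs of width $w$ is then $2^{\Theta(\varepsilon w)}$, up to polynomial factors. The lower bound is unconditional and holds for every branching heuristic, asserting learning scheme, restart policy and deletion policy. For solvers that learn decision clauses and restart after each conflict, we characterize the cost of errors, up to a polynomial, on every unsatisfiable formula of bounded clause width, in the worst case over unrelated clauses added to it.

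We then show that backjumping can correct errors. After a satisfiable 3-CNF formula on new variables is added, an adaptive guide can simulate resolution polynomially even if an adversary replaces any fraction of the decisions bounded below $1/4$. The added formula depends only on size parameters and the error margin.

## 1. Introduction

The theory of clause learning solvers rests on a comparison with general resolution, RES. Beame, Kautz, and Sabharwal (2004) formulated clause learning as a proof system and related it to RES and its refinements. Pipatsrisawat and Darwiche (2011) then proved that a standard solver with restarts simulates RES polynomially under any asserting learning scheme. Atserias, Fichte, and Thurley (2011) showed that for proofs of bounded width, random branching is enough. The usual reading of these results is that the inference mechanism of a solver is as good as resolution allows, and that what remains is to branch well.

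How well must one branch? Beame et al. generated branching sequences from high level descriptions of problems, and observed that exact sequences would be hard to obtain in less regular domains. They suggested that a sequence which is usually right, above all at shallow decision levels, might still be of substantial use. The same question arises for any heuristic that imitates a good strategy imperfectly. It also arises for solvers such as MiniSat (Eén & Sörensson, 2003), which can be set to make a fixed fraction of their decisions at random. The simulation theorems do not answer it, since they prescribe every decision.

We study the question in a setting that favors the solver. A *guide* of unlimited computational power watches the run, proposes every decision, and chooses when to restart and which learned clauses to delete. Its one handicap is that some proposals are replaced by other decisions. The solver undoes decisions in the two standard ways, by backjumping after a conflict and by restarting. This last restriction matters, because a guide that could retract single decisions at will would simply retract each error.

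The guide can always restart when it sees an error. This simulates a proof of width $w$ with overhead about $(1-\varepsilon)^{-w}$. One might expect a better strategy to exist, since a conflict clause ignores irrelevant decisions and a backjump removes them. Our main result is that in the worst case nothing is better, apart from the constant in the exponent. We give formulas with refutations of size $O(n^3)$ and width $n$ on which every guided solver needs $2^{\Omega(\varepsilon n)}/n^2$ decisions. This remains true if the first $n/2$ decision levels are free of errors. Thus a solver that makes one percent of its decisions at random does not simulate resolution polynomially, however it makes the others.

Our second result concerns solvers that learn decision clauses and restart after every conflict. For these we identify exactly which formulas of bounded clause width stay easy when errors occur and unrelated clauses are present. They are the formulas with a refutation $\pi$ for which $\mathit{size}(\pi)\,2^{\varepsilon\cdot \mathit{width}(\pi)}$ is small. It follows that the largest error rate such solvers tolerate on $N$ variables is $N^{-1+o(1)}$.

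Our third result removes the exponential cost by changing the input. We describe a satisfiable 3-CNF formula that shares no variable with the problem and carries no information about its proof beyond size parameters. Once it is added, a backjumping solver under a suitable guide simulates resolution with an *additive* cost of four decisions per error, over a horizon set by the size of the added formula. The errors may be placed and chosen by an adversary, and no restarts are needed. If restarts and clause deletion are allowed, $O(N^2)$ added clauses suffice for proofs of any size and any error fraction bounded below $1/4$.

Earlier lower bounds on branching restrict how decisions are computed. Mull, Pang, and Razborov (2020) treat fixed variable orders, and Vinyals (2020) treats VSIDS and related heuristics. Atserias and Müller (2020) exclude all deterministic polynomial time heuristics unless P = NP. None of these applies to a guide that knows the proof. Vinyals et al. (2023) allow ideal branching and prove a polynomial overhead. The closest model is that of Li et al. (2020), who follow Alekhnovich, Hirsch, and Itsykson (2005) in combining ideal variable selection with random values. Their lower bound in that model is for satisfiable formulas and solvers without restarts.

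We borrow several ideas. Our upper bounds use the absorption argument of Pipatsrisawat and Darwiche and of Atserias et al. Keeping a solver busy with a hard subformula is the idea behind the constructions of Vinyals and of Li et al. What is new in our lower bound is a potential function showing that no guide can escape. Adding variables to help a solver goes back to the proof trace extension of Beame et al., which Hertel et al. (2008) and Buss, Hoffmann, and Johannsen (2008) made independent of the proof. Correcting errors by rewinding in small steps comes from noisy search and interactive coding (Feige et al., 1994; Schulman, 1996).

## 2. Preliminaries

We treat a clause as a set of literals on distinct variables and a CNF formula as a set of clauses. For a clause $C$, we write $\neg C$ for the set of negations of its literals. Two formulas are *disjoint* if they have no variable in common. Logarithms are to base 2.

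### 2.1 Resolution

The *size* of a RES refutation is its number of clauses, and its *width* is the largest number of literals in one of them. Substituting variables for variables in a formula does not increase its minimum refutation size. We use three known lower bounds. The main theorem needs only the first.

**Proposition 1 (Chvátal & Szemerédi, 1988).** *There are constants $0<\kappa\le1$ and $m_0$ such that for every $m\ge m_0$, some unsatisfiable 3-CNF formula $H_m$ over $y_1,\dots,y_m$ with $O(m)$ clauses has no refutation of size less than $2^{\kappa m}$.*

We take $m_0$ large enough that $10m<2^{\kappa m/2}$ for all $m\ge m_0$.

**Proposition 2 (Bonet & Galesi, 2001).** *There are 3-CNF formulas of size polynomial in $n$ that have polynomial size refutations and require refutation width $\Omega(n)$.*

**Proposition 3 (Thapen, 2016).** *For every $\delta>0$ there is an $\eta>0$ such that, for infinitely many $n$, some CNF formula of polynomial size has $O(n^{1+\delta})$ variables, clauses of width $O(\log n)$ and a polynomial size refutation, while all its refutations of width less than $n$ have size at least $2^{n^\eta}$.*

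### 2.2 The $GT_n$ Formulas

The formula $GT_n$ has a variable $x_{i,j}$, read as $i\succ j$, for all distinct $i,j\in[n]$. Its *order clauses* are
$$(\neg x_{i,j}\vee\neg x_{j,i})\qquad\text{and}\qquad(\neg x_{i,j}\vee\neg x_{j,k}\vee x_{i,k})$$
for distinct $i,j,k$. Its *successor clauses* are $\bigvee_{i\ne j}x_{i,j}$ for $j\in[n]$.

**Proposition 4 (Stålmarck, 1996).** *$GT_n$ has a refutation of size $O(n^3)$ and width at most $n$.*

*Proof.* For $j\le k$ let $C_{k,j}=\bigvee_{i\le k,\,i\ne j}x_{i,j}$. The clauses $C_{n,j}$ are initial and $C_{1,1}$ is empty. For $j<k$, resolve each literal $x_{i,k}$ of $C_{k,k}$ with $(\neg x_{i,k}\vee\neg x_{k,j}\vee x_{i,j})$, or with $(\neg x_{j,k}\vee\neg x_{k,j})$ when $i=j$. This gives $\neg x_{k,j}\vee C_{k-1,j}$. Resolving with $C_{k,j}$ gives $C_{k-1,j}$. □

## 3. A Formal Framework for Approximate Branching

### 3.1 Trails, Conflicts and Backjumps

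The state of a solver consists of the *known* clauses, initial and learned, and a *trail*, which is a sequence of true literals on distinct variables. Each trail literal is either a *decision* or is *implied* by a known clause, called its *reason*, whose other literals were falsified earlier. The *level* of a literal is the number of decisions up to and including it.

The solver applies unit propagation, in any order, until some known clause is falsified or no clause is unit. In the first case it has a *conflict*. In the second its state is *stable*. Decisions are made only in stable states, on unassigned variables.

A conflict at level zero ends the run. At any other conflict the solver learns an *asserting clause*. This is a clause that is falsified by the trail, has exactly one literal at the current level, and is derived from a falsified known clause by resolving with reasons on distinct variables. Its *assertion level* is the highest level of its other literals, or zero if there are none. The solver then *backjumps*: it erases all levels above the assertion level, appends the literal that the new clause implies, and resumes propagation.

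The 1UIP scheme, with or without clause minimization, learns asserting clauses. So does the *decision scheme*, which learns the negations of the decisions on which the conflict depends. In a stable state the solver may also *restart*, erasing all levels above zero, and may delete learned clauses that are not reasons.

**Definition 1.** A *standard solver* is any procedure of the above form. The *basic solver* is the variant that uses the decision scheme and, instead of backjumping, returns to level zero after every conflict.

We measure a run by its number of decisions. A run with $T$ decisions has at most $T+1$ conflicts, because every conflict above level zero erases a decision.

**Proposition 5.** *The following hold for both kinds of solver.*

1. *Let $d$ be a level below the current one, or the current level of a stable state. The literals of level at most $d$ are exactly those that unit propagation with the known clauses derives from the first $d$ decisions.*
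2. *If the input is a conjunction of disjoint formulas, each learned clause is derived from just one of them and uses only its variables.*

*Proof.* The literals of level at most $d$ are derivable because their reasons are known. They are closed under propagation in a stable state at level $d$, and so they were closed when the present level $d+1$ was opened. A clause learned since then has assertion level above $d$, so two of its literals are unassigned at level $d$. This gives part 1. Part 2 holds because the premises of a resolution step share a variable. □

### 3.2 Guides and Errors

**Definition 2.** A *guide* is an arbitrary, possibly randomized, strategy that sees the formula and the whole run so far. In each stable state it may restart and delete learned clauses, and it then *proposes* an unassigned literal. The proposal becomes the next decision unless an *error* occurs.

A branching sequence in the sense of Beame et al., followed by any default heuristic, is a guide.

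**Definition 3.** Errors occur *at rate* $\varepsilon$ if each proposal is independently replaced with probability $\varepsilon$. They are *random* if the replacement is on a uniformly chosen unassigned variable, with its value chosen by any rule. They are *adversarial* if the replacement is any unassigned literal, chosen with knowledge of the run. In the *worst case* model, the adversary also chooses which proposals to replace.

Our lower bounds hold even if the guide also controls the order of propagation and the choice of conflict and, for standard solvers, the choice of asserting clause. Our upper bounds hold however these choices are made.

### 3.3 Targets and Progress

Both of our simulations use the following form of the absorption argument (Pipatsrisawat & Darwiche, 2011; Atserias et al., 2011).

Let $F$ have $N$ variables and a refutation $\pi$ of size $S$ and width $w$. The solver runs on $F\wedge G$, where $G$ is disjoint from $F$ and may be empty. It never deletes a clause over the variables of $F$. For a set $\alpha$ of literals of $F$, let $U(\alpha)$ be its closure under unit propagation with the known clauses over these variables. If propagation reaches a conflict, let $U(\alpha)$ consist of all $2N$ literals. Each $U(\alpha)$ can only grow during the run.

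For every $C\in\pi$ and $l\in C$, fix a listing of $\neg C$ that ends with $\neg l$. Define the *progress* $\Psi$ as the sum of $|U(\alpha)|$ over all proper prefixes $\alpha$, including the empty one, of all these listings. Then $\Psi$ never decreases, and
$$0\le\Psi\le 2Nw^2S. \tag{1}$$

**Lemma 1.** *In every stable state there is a sequence $(a_1,\dots,a_k)$ of literals of $F$, with $1\le k\le w$, called the* target, *which stays the same while $\Psi$ is unchanged and has the following properties.*

1. *For each $j\le k$, the set $U(a_1,\dots,a_{j-1})$ contains neither $a_j$ nor $\neg a_j$.*
2. *Unit propagation from $a_1,\dots,a_k$ reaches a conflict.*
3. *Suppose a clause over the variables of $F$ is learned, and the decisions on $F$ up to its assertion level are $a_1,\dots,a_j$ with $0\le j<k$. Then $\Psi$ increases.*

*Proof.* Call a nonempty clause $C$ *absorbed* if $l\in U(\neg(C\setminus\{l\}))$ for every $l\in C$. Initial clauses are absorbed. If both premises of a resolvent $C$ are absorbed, then $U(\neg C)$ contains both literals of the resolved variable, so propagation from $\neg C$ reaches a conflict. There is no conflict at level zero, so some nonempty clause of $\pi$ is not absorbed.

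Let $C$ be the first such clause and $l$ the first literal witnessing this. Propagation from $\neg C$ reaches a conflict. The set $U(\neg(C\setminus\{l\}))$ omits $l$, so it is consistent, and therefore it omits $\neg l$ too. Take the listing for $C$ and $l$, and delete each literal that lies in the closure of its predecessors. The result is the target. It satisfies properties 1 and 2. It is determined by the sets counted in $\Psi$, and none of these changes unless $\Psi$ does.

In property 3, the newly implied literal was outside $U(a_1,\dots,a_j)$ by Proposition 5, and it is inside afterwards. Before the clause was learned, this set was equal to $U(\alpha)$ for a proper prefix $\alpha\supseteq\{a_1,\dots,a_j\}$ of the listing. Hence $U(\alpha)$ grows. □

## 4. Branching Errors and General Resolution

We first bound the cost of restarting after every error. We then show that no strategy is essentially better.

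### 4.1 Simulation by Retrying

**Theorem 1.** *Let $F$ have $N$ variables and a refutation of size $S$ and width $w$, and let $G$ be disjoint from $F$. For any standard solver, and for the basic solver, there is a guide under which the expected number of decisions on $F\wedge G$, with adversarial errors at rate $\varepsilon<1$, is at most*
$$2Nw^3S\,(1-\varepsilon)^{-w}.$$

*Proof.* In each attempt the guide restarts and proposes the literals of the current target in order. It abandons the attempt at the first error. An attempt uses at most $w$ decisions and is free of errors with probability at least $(1-\varepsilon)^w$. In that case it increases $\Psi$, by Lemma 1. The bound follows from (1). □

### 4.2 A Quiet Formula and a Trap

Our hard instance has two disjoint parts. The first has a short refutation but gives no conflict until many decisions have been spent on it. The second has no short refutation and attracts the random decisions.

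**Lemma 2.** *Suppose at most $n-3$ decisions are made on $GT_n$, each on a variable left unassigned by unit propagation from the earlier ones. Then no conflict occurs.*

*Proof.* Form a graph on $[n]$ with an edge $\{i,j\}$ for each decision on $x_{i,j}$. By induction, the order clauses assign only variables whose two indices lie in one component of this graph. Components have at most $n-2$ vertices. Each successor clause therefore keeps two unassigned variables, and it never becomes unit or falsified.

Now let $\tau$ be a partial assignment that is closed under propagation with the order clauses and falsifies none of them. Let $x_{p,q}$ be unassigned. We show that each of its values extends, together with $\tau$, to a model of the order clauses. As unit propagation is sound, this proves the lemma.

The pairs that are true in $\tau$ form a strict partial order $P$. Write $\succeq$ for its reflexive closure. For the value FALSE, the order $P$ itself is a model. For the value TRUE, note that $q\not\succeq p$, since otherwise $\neg x_{p,q}$ would have been propagated. Hence
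$$P'=P\cup\{(a,b): a\succeq p,\ q\succeq b\}$$
is a strict partial order. Suppose $\tau$ makes $x_{a,b}$ false, where $a\succeq p$ and $q\succeq b$. Then it makes $x_{p,b}$ false, either because $a=p$ or by transitivity on $a,p,b$. It then makes $x_{p,q}$ false, either because $b=q$ or by transitivity on $p,q,b$. This is a contradiction, so $P'$ agrees with $\tau$. □

**Definition 4.** For $m\ge m_0$ and $M\ge1$, the *trap* $H_{m,M}$ consists of $H_m$ and the clauses $(\neg y_i\vee y_{i,j})$ and $(y_i\vee\neg y_{i,j})$, for new variables $y_{i,j}$ with $i\in[m]$ and $j\in[M]$. The variables $y_i,y_{i,1},\dots,y_{i,M}$ form the $i^{th}$ *class*.

**Lemma 3.** *Let either kind of solver run on $F\wedge H_{m,M}$, with the two parts disjoint.*

1. *In a stable state each class is fully assigned or fully unassigned, and at least one class is unassigned.*
2. *If $F$ has at most $M$ variables, a random error falls on the trap with probability at least $1/2$.*
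3. *If $1\le T\le 2^{\kappa m/2}/M$, no run with at most $T$ decisions ends with a level zero conflict in the trap.*

*Proof.* Part 1 follows from the binary clauses and the unsatisfiability of $H_m$. It implies part 2.

For part 3, each conflict in the trap contributes a derivation with at most $2m(M+1)+1\le5mM$ clauses. By Proposition 5, a run as described would give a refutation of the trap of size at most
$$5mM(T+1)\le10m\,2^{\kappa m/2}<2^{\kappa m}.$$
Substituting $y_i$ for every $y_{i,j}$ turns the binary clauses into tautologies and yields a refutation of $H_m$ that is no larger. This contradicts Proposition 1. □

### 4.3 Why Backjumping Does Not Help

Consider a standard solver on $GT_n\wedge H_{m,n^2}$. We call a decision on $GT_n$ a *core decision*. To use the short refutation, the guide must get $n-2$ core decisions onto one trail.

It does not need that many consecutive successes. After an error it can provoke a conflict in the trap, and the backjump may remove the error while keeping earlier core decisions. This can happen exponentially often between two restarts. The key fact is that each such repair leaves one more class assigned at the point where the work resumes. The following potential function turns this fact into a bound on the whole run.

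**Lemma 4.** *Let $n\ge4$, and suppose random errors occur at rate at least $\varepsilon$ on all decisions of level greater than $n/2$. For every guide, the probability that the trail holds $n-2$ core decisions at some time during the first $T$ decisions is at most*
$$(T+1)\,4^m\,(1+\varepsilon/4)^{-(n/2-2)}.$$

*Proof.* Stop the run at the moment the trail first holds $n-2$ core decisions. By Lemma 2 and induction, all conflicts before that moment are in the trap, and all learned clauses are over trap variables. The assertion level of such a clause is zero or the level of a trap literal. So every positive level consists either of core literals only or of trap literals only.

For a trail $\tau$, let $h(\tau)$ be its number of core decisions of level greater than $n/2$. Let $q(\tau)$ be the number of classes in which it assigns a variable. Put $\lambda=1+\varepsilon/4$ and
$$W(\tau)=\lambda^{h(\tau)}\,4^{-q(\tau)}.$$
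For a trap decision $z$ on $\tau$, let $\tau_z$ be the part of $\tau$ strictly before $z$. It was the trail of a stable state, and it does not change while $z$ remains on the trail. Define
$$\Phi(\tau)=W(\tau)+\frac14\sum_{z}W(\tau_z),$$
where $z$ ranges over the trap decisions on $\tau$. The term for $z$ pays in advance for the backjump that will remove $z$. We examine each kind of step.

*Propagation* leaves $h$ and the sum unchanged and cannot decrease $q$. So it does not increase $\Phi$. *Deletion* does not affect $\Phi$. After a *restart* we have $\Phi\le1$, so a restart adds at most 1.

A *backjump* erases the conflict level, which begins with a trap decision. Let $z$ be the earliest trap decision erased. Any erased level before $z$ is a core level, so the retained trail is a prefix of $\tau_z$ that contains all trap literals of $\tau_z$. The solver then appends a trap literal. By Lemma 3(1), its class is unassigned in $\tau_z$. The new trail $\tau'$ therefore satisfies
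$$h(\tau')\le h(\tau_z),\qquad q(\tau')=q(\tau_z)+1,$$
and so $W(\tau')\le W(\tau_z)/4$. The term for $z$ leaves the sum and no new term enters. Hence a backjump does not increase $\Phi$.

Finally, consider a *decision* in a stable state with $W(\tau)=W$. A trap decision assigns a variable in a new class. It replaces the first term of $\Phi$ by $W/4$ and adds a term $W/4$, so it changes $\Phi$ by $-W/2$. A core decision of level at most $n/2$ changes nothing. A core decision of higher level changes $\Phi$ by $\varepsilon W/4$. At those levels, Lemma 3(2) shows that the decision falls on the trap with conditional probability at least $\varepsilon/2$, whatever is proposed. The expected change is then at most
$$\frac{\varepsilon W}{4}-\frac\varepsilon2\cdot\frac W2=0.$$

Initially $\Phi\le1$, and we may assume there is at most one restart before each decision. When the run has been stopped, has ended, or has made $T$ decisions, the expected value of $\Phi$ is thus at most $T+1$. A trail with $n-2$ core decisions has $h\ge n/2-2$ and $q\le m$, so its potential is at least $\lambda^{n/2-2}4^{-m}$. Markov's inequality completes the proof. □

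We can now prove the main theorem.

**Theorem 2.** *There are constants $c,c_0>0$ such that the following holds for all $n$ and $0<\varepsilon\le1$ with $\varepsilon n\ge c_0$. The formula*
$$F_{n,\varepsilon}=GT_n\wedge H_{\lfloor\varepsilon n/32\rfloor,\;n^2}$$
*has $O(\varepsilon n^3)$ variables, $O(n^3)$ clauses, and a refutation of size $O(n^3)$ and width at most $n$. Let $1\le T\le2^{c\varepsilon n}/n^2$. Under random errors at rate at least $\varepsilon$, any standard solver with any guide refutes $F_{n,\varepsilon}$ within $T$ decisions with probability at most $2^{-\varepsilon n/20}$. This holds even if decisions of level at most $n/2$ are exempt from errors.*

*Proof.* Take $c_0=32m_0$ and $c=\kappa/128$, and let $m=\lfloor\varepsilon n/32\rfloor$. The refutation is that of Proposition 4. Since $m\ge\varepsilon n/64$, we have $T\le2^{\kappa m/2}/n^2$. By Lemma 3(3), a run that ends within $T$ decisions has a conflict in $GT_n$. By Lemma 2, the trail holds at least $n-2$ core decisions at the first such conflict.

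Using $1+\varepsilon/4\ge2^{\varepsilon/4}$ in Lemma 4, this event has probability at most
$$(T+1)\,2^{\varepsilon n/16}\,2^{1-\varepsilon n/8}\ \le\ 4T\,2^{-\varepsilon n/16}\ \le\ 2^{(1/128-1/16)\varepsilon n}\ \le\ 2^{-\varepsilon n/20}.\qquad\square$$

For $\varepsilon\le1/2$ we have $(1-\varepsilon)^{-w}\le2^{2\varepsilon w}$, so Theorems 1 and 2 match.

**Corollary 1.** *For standard solvers under random or adversarial errors at rate $\varepsilon\le1/2$, the worst case overhead of simulating refutations of width $w$ is $2^{\Theta(\varepsilon w)}$, up to polynomial factors. In particular, all formulas of size $w^{O(1)}$ with refutations of width $w$ and size $w^{O(1)}$ can be solved with polynomially many decisions in expectation if and only if $\varepsilon=O(\log w/w)$.*

Taking $\varepsilon=n^{-1+\delta}$ in Theorem 2 gives $N=O(n^{2+\delta})$ variables and the following.

**Corollary 2.** *For every $0<\delta<1/2$ there are formulas with $N$ variables and polynomial size refutations on which every guided standard solver, under random errors at rate $N^{-1/2+\delta}$, needs $2^{N^{\Omega(1)}}$ decisions with probability $1-o(1)$.*

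**Remark.** Beame et al. experimented with pebbling formulas and with $GT_n$. Pebbling formulas with bounded indegree and label size have refutations of bounded width. By Theorem 1 they tolerate every constant error rate below 1, whatever disjoint clauses accompany them. Theorem 2 shows that $GT_n$ does not have this property.

## 5. Branching Errors and Resolution Width

Theorem 2 uses a special property of $GT_n$. For the basic solver no such property is needed. A trap forces it to produce a narrow refutation of any formula placed beside the trap.

**Lemma 5.** *Let $F$ be a $k$-CNF formula with $N$ variables, disjoint from $H_{m,M}$, where $M\le N$. Let $1\le T\le2^{\kappa m/2}/N$. Suppose the basic solver refutes $F\wedge H_{m,M}$ within $T$ decisions with probability at least $1/2$, and each decision falls on the trap with conditional probability at least $\varepsilon/2$. Then $F$ has a refutation of size at most $(T+1)(N+1)^2$ and width at most $k+16m/\varepsilon$.*

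*Proof.* A *round* is the part of the run between two returns to level zero. Nothing is erased during a round, so it contains at most $m$ trap decisions.

Fix a round. If it has at least $j$ decisions, let $Z_j=2^{-X}$, where $X$ is the number of trap decisions among the first $j$. Otherwise let $Z_j=0$. Then $E[Z_{j+1}]\le(1-\varepsilon/4)E[Z_j]$. With $L=\lceil8m/\varepsilon\rceil$, the round reaches $L$ decisions with probability at most
$$2^m(1-\varepsilon/4)^L\le2^{-m}.$$
Since $T2^{-m}<1/2$, some run ends within $T$ decisions and has fewer than $8m/\varepsilon$ decisions in every round. By Lemma 3(3), its final conflict is in $F$.

We process the conflicts of this run that lie in $F$, in order. For each implied literal $l$ involved in the conflict, in trail order, we derive $l\vee A_l$, where $A_l$ consists of the negations of the decisions on which $l$ depends. To do so, we resolve the reason of $l$ with the clauses already derived for the implied literals that falsify the rest of that reason. The same procedure, applied to the falsified clause, gives the learned clause. At the last conflict it gives the empty clause.

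Each conflict contributes at most $(N+1)^2$ clauses. Every one of them is contained in the union of a known clause and the negated decisions of the round. Its width is therefore at most $\max(k,8m/\varepsilon)+8m/\varepsilon$. □

**Definition 5.** For an unsatisfiable formula $F$, let
$$\mathcal{R}_\varepsilon(F)=\min_\pi\ \mathit{size}(\pi)\,2^{\varepsilon\cdot \mathit{width}(\pi)},$$
where $\pi$ ranges over its refutations. Let $\mathcal{T}_\varepsilon(F)$ be the least $T\ge1$ such that, for every $G$ disjoint from $F$, some guide makes the basic solver refute $F\wedge G$ within $T$ decisions with probability at least $1/2$ under random errors at rate $\varepsilon$.

**Theorem 3.** *For every unsatisfiable $k$-CNF formula $F$ with $N\ge2$ variables and every $0<\varepsilon\le1/2$,*
$$\mathcal{T}_\varepsilon(F)=O\big(N^4\,\mathcal{R}_\varepsilon(F)^2\big)\qquad\text{and}\qquad\mathcal{R}_\varepsilon(F)\le2^{\varepsilon k}\big(N\,\mathcal{T}_\varepsilon(F)\big)^{O(1)},$$
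*with absolute implied constants.*

*Proof.* The first bound follows from Theorem 1 and Markov's inequality. For the second, let $T=\mathcal{T}_\varepsilon(F)$ and take $G=H_{m,N}$ with $m=\max(m_0,\lceil(2/\kappa)\log(NT)\rceil)$. By Lemmas 3(2) and 5,
$$\mathcal{R}_\varepsilon(F)\le(T+1)(N+1)^2\,2^{\varepsilon k+16m}.\qquad\square$$

**Corollary 3.** *On formulas with $N$ variables, the basic solver simulates RES with polynomial expected overhead under adversarial errors at rate $O(\log N/N)$. For every $0<\delta<1$, under random errors at rate $N^{-1+\delta}$, it needs $2^{N^{\Omega(1)}}$ decisions to succeed with probability $1/2$ on some infinite family with polynomial size refutations.*

*Proof.* The first claim is Theorem 1 with $w\le N$. For the second, take a formula $F$ from Proposition 3 with parameter $\beta=\delta/5$, and assume without loss of generality that $\eta\le\beta$. Let $N_0$ be its number of variables, and add the trap $H_{m,N_0}$ with $m=\lceil n^\eta\rceil$. The result has $N=O(n^{1+2\beta})$ variables.

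For large $n$, the rate $\varepsilon=n^{-1+2\beta}$ is at most $N^{-1+\delta}$. By Lemma 5, success within $2^{\kappa m/2}/N_0$ decisions would give a refutation of $F$ of width $O(n^{1-\beta})$ and size less than $2^{n^\eta}$. No such refutation exists. □

## 6. From Analysis to Error Correction

In Lemma 4 the guide fails because its only means of repair is the trap, and the trap has few classes. We now supply a better means. The guide will place *markers* on the trail, and will return to a marker by deciding a *trigger* that conflicts with it.

The difficulty is that an adversary can make any decision the guide can make. If old markers stayed reachable, one error could erase the whole trail. If only the newest marker were reachable, the adversary could protect its errors by placing a marker above them. We therefore disable a trigger exactly when the *next two* markers are both set.

### 6.1 The Rewinding Formula

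**Definition 6.** The *rewinding formula* $R_{K,r}$ has markers $g_1,\dots,g_K$, and triggers $b_{i,j}$ and auxiliary variables $v_{i,j}$ for $0\le i\le K$ and $j\in[r]$. Its clauses are
$$(\neg g_i\vee\neg b_{i,j}\vee v_{i,j}),\qquad(\neg g_i\vee\neg b_{i,j}\vee\neg v_{i,j})\qquad\text{for }0\le i\le K, \tag{2}$$
$$(\neg b_{i,j}\vee\neg g_{i+1}\vee\neg g_{i+2})\qquad\text{for }0\le i\le K-2. \tag{3}$$
We regard $g_0$ as true at level zero and omit the literal $\neg g_0$.

This 3-CNF formula has $O(Kr)$ clauses and is satisfied by the all FALSE assignment. A trigger $b_{i,j}$ is *fresh* if no decision has yet been made on $b_{i,j}$ or $v_{i,j}$. By convention, a marker with index above $K$ is not true.

**Lemma 6.** *Let a standard solver run on $F\wedge R_{K,r}$, with the two parts disjoint.*

1. *Markers and triggers become true only by decisions.*
2. *A conflict in $R_{K,r}$ occurs exactly when a decision makes some $g_i$ and $b_{i,j}$ both true. For one such pair, the solver learns $(\neg g_i\vee\neg b_{i,j})$, backjumps to the level of the earlier of the two, and is then stable.*
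3. *In a stable state, $b_{i,j}$ is false if $g_{i+1}$ and $g_{i+2}$ are both true. Otherwise, if it is fresh, it is unassigned.*
4. *If no decision on the trail sets a trigger true or a marker false, then no marker is false.*

*Proof.* Markers and triggers occur only negatively in the initial clauses, and hence in all known clauses. This gives part 1.

For part 2, assume inductively that all clauses learned from $R_{K,r}$ have the stated form. Neither such a clause nor a clause (3) can be falsified. Its variables would all have to be true decisions, and the last of them would have been propagated false beforehand. So a conflict must falsify a clause (2), which requires $g_i$ and $b_{i,j}$ to be true.

Conversely, when the later of these two is decided, $v_{i,j}$ is unassigned, since otherwise a clause (2) would have prevented the decision. One of the two clauses (2) then implies a value for $v_{i,j}$ that falsifies the other. For whichever pair causes the conflict, the only asserting clause is the resolvent $(\neg g_i\vee\neg b_{i,j})$. After the backjump it sets a marker or trigger false. This falsifies no literal of any clause, so the state is stable.

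For part 3, a fresh trigger $b_{i,j}$ occurs in no learned clause, and $v_{i,j}$ is unassigned. So only (3) can assign the trigger. For part 4, every known clause that mentions a marker also contains a negated trigger. □

### 6.2 The Guide

Fix $F$ and $\pi$ as in Section 3.3, and let $K\ge w$. In a stable state with target $(a_1,\dots,a_k)$, the *script* is the sequence
$$a_1,\ g_1,\ a_2,\ g_2,\ \dots,\ a_{k-1},\ g_{k-1},\ a_k.$$
The *clean part* of the trail is the longest initial sequence of levels whose decisions follow the script. It includes level zero. Let $e$ be its number of decisions, let $u$ be the number of remaining decisions on the trail, and let $i=\lfloor e/2\rfloor$. The markers in the clean part are $g_1,\dots,g_i$. By Lemma 1(2), we have $e\le2k-2$.

The guide uses three rules.

1. If $u=0$, propose the next literal of the script.
2. If $u>0$ and $g_{i+1},g_{i+2}$ are not both true, propose a fresh trigger $b_{i,j}$.
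3. Otherwise, let $h\ge i+2$ be maximal such that $g_{i+1},\dots,g_h$ are all true. Let $g_f$ be whichever of $g_{h-1}$ and $g_h$ is earlier on the trail, and propose a fresh trigger $b_{f,j}$.

While fewer than $r$ decisions have been made, each index has a fresh trigger. The proposed literal is then unassigned. For rule 1 this follows from Lemmas 1(1) and 6(4). For rules 2 and 3 it follows from Lemma 6(3), using in rule 3 that $g_{h+1}$ is not true.

Define the *score* of a stable state by
$$V=\begin{cases}e&\text{if }u=0,\\2i-u&\text{if }u>0.\end{cases}$$
A *step* consists of one decision and everything that follows it up to the next stable state.

**Lemma 7.** *A step that leaves $\Psi$ unchanged raises $V$ by at least 1 if it follows the guide, and lowers $V$ by at most 3 in any case. A step that increases $\Psi$ lowers $V$ by at most $4w-4$.*

*Proof.* Suppose first that $\Psi$ is unchanged, so that the script is fixed, and that the step follows the guide.

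Under rule 1 the decision is not $a_k$, because deciding $a_k$ would increase $\Psi$ by Lemma 1. So there is no conflict, and $e$ increases by 1. Under rule 2 the solver backjumps to the level of $g_i$, and $V$ rises from $2i-u$ to $2i$. Under rule 3, both $g_{h-1}$ and $g_h$ lie outside the clean part. The backjump keeps the earlier and erases the later. So $e$ is unchanged, while $u$ decreases and stays positive.

Now allow an arbitrary decision, still with $\Psi$ unchanged. There are three cases.

*No conflict occurs.* Either the clean part grows or $u$ increases by 1. The largest possible loss is from $2i+1$ to $2i-1$.

*Conflicts occur, and every backjump lands outside the clean part.* Then $e$ is unchanged and $u$ stays positive. Also $u$ does not increase, because the new decision has been erased. So $V$ does not decrease.

*Some backjump lands in the clean part.* By Lemma 1(3), its conflict is not in $F$. The clean part contains no true trigger. So by Lemma 6(2) the new decision is a trigger $b_{f,j}$ with $f\le i$, and the new score is $2f$. The trigger was unassigned, so Lemma 6(3) gives $f\ge i-1$. The old score was at most $2i+1$, and the loss is at most 3.

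Finally, suppose the step increases $\Psi$. Let $d=e+u$ be the number of decisions on the trail before it. The old score is at most $e-u=2e-d\le4w-4-d$. The step has a conflict, so the new trail has at most $d$ decisions. Whatever the new script is, the new score is at least $-d$. □

### 6.3 Simulation under Worst Case Errors

**Theorem 4.** *Let $F$ have $N$ variables and a refutation of size $S$ and width $w$, and put $B=10Nw^3S$. Consider any standard solver with worst case errors, and let $E_t$ be the number of errors among the first $t$ decisions. Let $0<\gamma<1$.*

1. *On $F\wedge R_{w,r}$ there is a guide that never restarts or deletes a clause, such that if the run has not ended after $t\le r$ decisions, then*
$$t<4E_t+B.$$
*In particular, for $r=\lceil B/\gamma\rceil$, the solver finishes within $r$ decisions if at most $(1-\gamma)r/4$ of them are errors.*

2. *On $F\wedge R_{N,\lceil4N/\gamma\rceil}$ there is a guide, using restarts and deletion, under which the solver finishes within $t=\lceil2B/\gamma\rceil$ decisions if at most $(1-\gamma)t/4$ of them are errors.*

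*Proof.* For part 1 use the guide of Section 6.2. The score starts at 0 and is always less than $2w$. By (1), at most $2Nw^2S$ steps increase $\Psi$. Summing the bounds of Lemma 7 over $t$ steps gives
$$2w>(t-E_t)-3E_t-4w\cdot2Nw^2S,$$
and hence $t<4E_t+B$.

For part 2 let $r=\lceil4N/\gamma\rceil$, and change the guide in two ways. First, whenever $i=0$ and $u>0$, it restarts before making its proposal. This raises the score to 0, and the guide never needs a trigger of index zero. Second, after every $r$ decisions it restarts and deletes all binary clauses learned from the rewinding formula. None of them is a reason at level zero. All triggers of positive index can then be treated as fresh again.

These periodic restarts leave $\Psi$ unchanged, and each lowers the score by at most $2N$. Over $t$ decisions they cost at most $2Nt/r\le\gamma t/2$. A run that has not ended therefore satisfies
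$$(1-\gamma/2)\,t<4E_t+B.$$
If $4E_t\le(1-\gamma)t$, this forces $t<2B/\gamma$. □

By the Chernoff bound, Theorem 4 also covers adversarial errors at any fixed rate below $1/4$. In particular, the formulas of Theorem 2 become easy at these rates once satisfiable clauses on unrelated variables are added.

Without errors, the basic solver already simulates RES, so backjumping can save at most a polynomial factor. With errors it can save an exponential one.

**Corollary 4.** *Fix $0<\varepsilon<1/4$. There are 3-CNF formulas of size polynomial in $n$ with the following properties under adversarial errors at rate $\varepsilon$.*

1. *A standard solver with the decision scheme, no restarts and a suitable guide refutes them in $n^{O(1)}$ decisions with probability $1-o(1)$, against every adversary.*
2. *Against some adversary, the basic solver needs $2^{\Omega(n)}$ decisions to succeed with probability $1/2$, under every guide.*

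*Proof.* Take $F_n$ from Proposition 2. Choose $m=\Theta(n)$ so that $3+16m/\varepsilon$ is less than the refutation width of $F_n$. Let $R$ be the rewinding formula given by Theorem 4(1) for $F_n\wedge H_{m,1}$, with $\gamma=(1-4\varepsilon)/2$. Then $F_n\wedge H_{m,1}\wedge R$ has the first property.

For the second, let the adversary always choose a trap variable, which is possible by Lemma 3(1). As $R$ is satisfiable and disjoint from $F_n$, any refutation of $F_n\wedge R$ contains a refutation of $F_n$. Lemma 5, applied to $F_n\wedge R$, gives the bound. □

## 7. Conclusion

The equivalence between clause learning and resolution depends on almost perfect branching. In the worst case, a standard solver following a polynomial size proof of width $w$ can afford only $O(\log w)$ random decisions in every $w$. Neither complete knowledge of the proof nor exact branching on the first $w/2$ levels changes this. On the other hand, an ordinary backjumping solver can be guided past a constant fraction of adversarial errors when the formula offers suitable conflicts. Tolerance of errors is thus a property of the encoding, and clauses that are logically irrelevant can destroy it or restore it.

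These results have limits. The guides in our upper bounds know a refutation and react to the run, so they do not yield algorithms for finding proofs. The hard formulas are built for the purpose. Their trap attracts random decisions through equivalent variables, which a preprocessor could merge, although against adversarial errors the copies are unnecessary. Our lower bounds also do not apply to solvers that can retract chosen decisions without a conflict. For a solver driven by unreliable advice, this suggests that such an ability is worth providing.

Several questions remain open. Theorem 2 uses the wide successor clauses of $GT_n$, and our bounds for 3-CNF formulas concern only the basic solver. Can a 3-CNF formula with a short refutation defeat every standard solver at a small constant error rate? In terms of the number of variables, Theorem 1 and Corollary 2 place the critical rate for standard solvers between $\log N/N$ and $N^{-1/2+o(1)}$, and we do not know its exponent. We have not settled the case where the variable is always right and only its value may be wrong. Finally, we do not know whether $1/4$ is the best constant in Theorem 4, or whether its guide can be replaced by a branching sequence fixed in advance.
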